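# A Short Proof of Ultimate Boundedness for Geometric Multi-rotor Tracking of Partially Known Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Roy and Sujit proposed a geometric controller for a multi-rotor that is given only a desired position and heading. Their main theorem states that, for references with bounded derivatives, the closed-loop errors are uniformly ultimately bounded under six gain conditions. We give a short proof, valid for every solution for as long as it is defined. Four of the seven error components are bounded by construction, and the other three are controlled by damped first-order equations with bounded forcing. Only two inequalities between the gains are needed, and both follow from the original conditions. Under the original translational gain conditions and a condition that keeps the commanded force away from zero, we also show that the filter constants can make the ultimate bound arbitrarily small. The original proof takes existence for all time for granted. We show that this does not follow from the six gain conditions, and we prove it, in the setting of the second result, for small initial errors and suitably fast filters.

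**Keywords:** geometric control, multi-rotor UAV, ultimate boundedness, filters on SO(3).

## 1 Introduction

A multi-rotor steers by tilting its thrust, so its position controller must pass a commanded attitude to an inner loop. The geometric controllers of [2, 3] do this without local coordinates, but they use several derivatives of the reference trajectory. These derivatives are unavailable when the reference is the measured pose of another vehicle.

Command filters replace such derivatives by filter states [4], and they have been applied to aerial vehicles in quaternion form [5]. Kumar, Roy and Sujit [1] combined a command filter on SO(3) with a projected acceleration estimate and a saturated position loop of the kind studied in [6, 7]. Their main result [1, Theorem 2] is uniform ultimate boundedness (UUB) of the errors. Its proof rests on four lemmas and an attitude stability theorem. It adds three Lyapunov functions and absorbs the couplings between the loops through six gain conditions. We know of no other proof.

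This paper estimates the loops one at a time. Doing so with scalar comparison inequalities is a familiar method, which Lopez [8] recently applied to a different geometric controller with known reference derivatives. The observation specific to the controller of [1] is that each loop acts on the others only through signals that are bounded in advance. No coupling therefore has to be absorbed.

The contributions are the following. All of them assume bounded reference derivatives.

- Theorem 1 proves the UUB statement of [1] for every solution on its interval of existence, under weaker gain conditions. The proof consists of three scalar inequalities. It uses no composite Lyapunov function, no attitude stability theorem, and no estimate of the commanded angular velocity or of the acceleration estimation error.
- Theorem 2 gives the accuracy claim of [1, Remark 2] an explicit form. It assumes the translational gain conditions, a positive lower bound on the vertical commanded force, and an ordering of two filter constants.
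- The proof in [1] tacitly assumes that solutions exist for all time. Example 1 shows that this can fail under the six gain conditions, even from zero initial error, so the qualification in Theorem 1 cannot be dropped. In the setting of Theorem 2, Proposition 1 proves existence for all time for small initial errors and suitably fast filters.

The last two items are not used in the proof of Theorem 1.

Section 2 states the problem and Section 3 recalls the controller. Section 4 contains the analysis, and Section 5 concludes. The appendices prove the elementary facts used along the way.

## 2 Problem Formulation and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbf e_3=[0,0,1]^T$, and $y^+=\max\{y,0\}$. The hat map is defined by $\hat uw=u\times w$, and $\vee$ is its inverse. The function $\tanh$ acts componentwise. The matrices $\operatorname{Cosh}(u)$ and $\operatorname{Sech}(u)$ are diagonal, with entries $\cosh u_i$ and $1/\cosh u_i$. The attitude error quantities $\Psi$, $e_R$ and $E$ are defined in Appendix A.

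### 2.2 Multi-rotor Dynamics

The vehicle has position $x$, velocity $v$, attitude $R\in\mathrm{SO}(3)$ and body angular velocity $\Omega$. They obey

$$
\dot x=v,\qquad m\dot v=mg\mathbf e_3-fR\mathbf e_3,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega=-\Omega\times J\Omega+M. \tag{1}
$$

The inputs are the thrust $f$ and the moment $M$. The inertia matrix $J$ is symmetric and positive definite, with extreme eigenvalues $J_{\min}$ and $J_{\max}$.

### 2.3 Control Objective

The vehicle is to follow a position $x_d(t)$ and a horizontal unit heading vector $x_{B_d}(t)$ without access to their derivatives. We use the following part of [1, Assumption 1] throughout.

**Assumption 1.** The reference $x_d$ is $C^3$, the heading $x_{B_d}$ is $C^1$, and there are positive constants such that

$$
\|\dot x_d\|\le h_1,\qquad \|\ddot x_d\|\le h_2,\qquad \|\dddot x_d\|\le h_3,\qquad \|\dot x_{B_d}\|\le h_5. \tag{2}
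$$

## 3 Control Design

The controller is that of [1]. All gains, the filter constants $\gamma_1,\gamma_2,\gamma_{21},\gamma_3,\gamma_4$ and the tolerance $\epsilon_0$ are positive.

### 3.1 Position Tracking Controller

Let $e_f\in\mathbb R^3$ be a filter state, and put

$$
e_x=x-x_d,\qquad p=\tanh e_x,\qquad z=\tanh e_f,\qquad e_\alpha=\dot e_x+\alpha_xp+z. \tag{3}
$$

The filter, the commanded force and the thrust are

$$
\dot e_f=\operatorname{Cosh}^2(e_f)\,(-k_\alpha e_\alpha+p-\alpha_fz), \tag{4}
$$

$$
f_d=m(g\mathbf e_3-g_1+2p-k_\alpha z),\qquad f=\|f_d\|\sqrt{\frac{1+\mathbf e_3^TR_c^TR\mathbf e_3}{2}}. \tag{5}
$$

The signals $g_1$ and $R_c$ are defined next.

### 3.2 Estimate of $\ddot x_d(t)$

Two linear filters, which [1] realizes from $x_d$ alone, produce signals satisfying

$$
\gamma_1\dot g_{x_d}+g_{x_d}=\dot x_d,\qquad \gamma_2\dot g_{v_d}+g_{v_d}=\dot g_{x_d},\qquad g_{x_d}(0)=g_{v_d}(0)=0. \tag{6}
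$$

A third filter includes a projection in the style of [9]. With $\phi=(g_{v_d}-g_1)/\gamma_{21}$ and $F=(\|g_1\|^2-h_2^2)/(\epsilon_0h_2^2)$, it reads

$$
\dot g_1=\phi-\kappa g_1,\qquad \kappa=\frac{F^+\,(g_1^T\phi)^+}{\|g_1\|^2},\qquad g_1(0)=0, \tag{7}
$$

where $\kappa=0$ whenever $\|g_1\|\le h_2$.

### 3.3 Auxiliary Desired Attitude Construction

The commanded attitude is

$$
R_c=[\,n_2\times n_3,\ n_2,\ n_3\,],\qquad n_3=\frac{f_d}{\|f_d\|},\qquad n_2=\frac{n_3\times x_{B_d}}{\|n_3\times x_{B_d}\|}, \tag{8}
$$

and $\Omega_c$ is defined by $\dot R_c=R_c\hat\Omega_c$. Set $e_{R_{dc}}=e_R(R_d,R_c)$, $E_{dc}=E(R_d,R_c)$ and $e_{\Omega_{dc}}=\Omega_d+e_{R_{dc}}/\gamma_3$. The attitude filter is

$$
\dot R_d=R_d\hat\Omega_d,\qquad \dot\Omega_d=-\frac{e_{\Omega_{dc}}}{\gamma_4}+\sigma\Big(e_{R_{dc}}+\frac{1}{\gamma_3}E_{dc}\Omega_d\Big). \tag{9}
$$

In [1] this filter is printed with $\sigma=+1$, while the cancellations in the proof there require $\sigma=-1$. All our results cover both signs.

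### 3.4 Attitude Tracking Controller

With $e_{R_d}=e_R(R,R_d)$ and $e_{\Omega_d}=\Omega-R^TR_d\Omega_d$, the moment is that of [3]:

$$
M=-k_Re_{R_d}-k_\Omega e_{\Omega_d}+\Omega\times J\Omega-J(\hat\Omega R^TR_d\Omega_d-R^TR_d\dot\Omega_d). \tag{10}
$$

## 4 Theoretical Analysis

The closed loop is defined where $f_d\times x_{B_d}\ne0$ and the rotations $R_d^TR$ and $R_c^TR_d$ have angles less than $\pi$. On this open set it is locally Lipschitz in the state. (The square root in (5) equals $\frac12\|R_c\mathbf e_3+R\mathbf e_3\|$.) A *solution* means a maximal solution in this set, and $[0,t^*)$ denotes its interval of existence. The error vector of [1] is

$$
e=(e_{R_d},\ e_{\Omega_d},\ e_{R_{dc}},\ e_{\Omega_{dc}},\ e_\alpha,\ p,\ z).
$$

### 4.1 Position Tracking Error System

Let $S=\operatorname{Sech}^2(e_x)$, a diagonal matrix with entries in $(0,1]$. Equations (3) and (4) give

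$$
\dot e_x=e_\alpha-\alpha_xp-z,\qquad \dot z=-k_\alpha e_\alpha+p-\alpha_fz. \tag{11}
$$

Differentiating $e_\alpha$ then gives

$$
\dot e_\alpha=-(k_\alpha I-\alpha_xS)e_\alpha+\big[\ddot e_x+p-\alpha_fz-\alpha_xS(\alpha_xp+z)\big], \tag{12}
$$

where $\ddot e_x=g\mathbf e_3-fR\mathbf e_3/m-\ddot x_d$.

### 4.2 Attitude Tracking Error System

The derivative of $R^TR_d\Omega_d$ is $-\hat\Omega R^TR_d\Omega_d+R^TR_d\dot\Omega_d$. Hence (1) and (10) yield

$$
J\dot e_{\Omega_d}=-k_\Omega e_{\Omega_d}-k_Re_{R_d}. \tag{13}
$$

Substituting the definition of $e_{\Omega_{dc}}$ into (9) yields

$$
\dot\Omega_d=-\Big(\frac{1}{\gamma_4}I-\frac{\sigma}{\gamma_3}E_{dc}\Big)\Omega_d+\Big(\sigma-\frac{1}{\gamma_3\gamma_4}\Big)e_{R_{dc}}. \tag{14}
$$

### 4.3 Stability Analysis

Define

$$
\bar h=h_2\sqrt{1+\epsilon_0},\qquad \alpha_1=m\big(g+\bar h+\sqrt3(2+k_\alpha)\big),\qquad \alpha_2=m(g-\bar h-2-k_\alpha),
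$$

$$
\nu=\frac1{\gamma_4}-\frac{1+\sigma}{4\gamma_3},\qquad \mu=\min\Big\{k_\alpha-\frac{\alpha_x(\alpha_x+3)+\alpha_f}{2},\ \ \alpha_x-\frac{\alpha_x^2}{2},\ \ \frac{\alpha_f-\alpha_x}{2}\Big\}.
$$

The gain conditions of [1, Theorem 2] are

$$
mk_\alpha>\frac{m\alpha_x(3\alpha_x+1)}2+\frac{m\alpha_f}2+\frac m2+1+\frac{4\gamma_3^2+\gamma_4}{8\gamma_3^2}L_1^2, \tag{G1}
$$

$$
\alpha_x<2,\qquad 4\alpha_1^2\gamma_3<1,\qquad \alpha_f>\alpha_x, \tag{G2–G4}
$$

$$
k_\Omega>\frac{c_1}2+\frac{c_1k_\Omega}{2J_{\min}},\qquad \frac{c_1k_R}{J_{\max}}>\frac{c_1k_\Omega}{2J_{\min}}+2\alpha_1^2, \tag{G5–G6}
$$

for some $c_1>0$. In [1], $\alpha_1$ and $\alpha_2$ contain $h_2$ in place of $\bar h$. We include the projection tolerance, and Lemma 3 below holds with either version.

The constant $L_1$ is the Lipschitz constant, in $\|e_\alpha\|$, of the bound on $\|\Omega_c\|$ in [1, Lemma 3]. The proof of that lemma gives

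$$
L_1=\frac{4(1+1/\delta_A)(2+k_\alpha^2)}{g-h_2-2-k_\alpha},
$$

where the denominator is assumed positive and $\delta_A>0$ is a lower bound for $\|n_3\times x_{B_d}\|$. To deduce the theorem of [1] we need only $L_1\ge2k_\alpha/g$, and even that only when $\sigma=+1$.

Three elementary lemmas are used. Their proofs are in Appendix B.

**Lemma 1.** *Let $V\ge0$ be $C^1$, let $w\ge0$ be continuous, and let $\lambda>0$. If $\dot V\le-2\lambda V+2w\sqrt V$, then for $t\ge t_0$*

$$
\sqrt{V(t)}\le\exp(-\lambda(t-t_0))\sqrt{V(t_0)}+\int_{t_0}^t\exp(-\lambda(t-\tau))\,w(\tau)\,d\tau .
$$

*In particular, the integral is at most $\bar w/\lambda$ when $w\le\bar w$.*

**Lemma 2.** *Along every solution, $\|g_1\|\le\bar h$, $\ \|\dot g_1\|\le\|\phi\|$, $\ 0\le f\le\|f_d\|\le\alpha_1$ and $\mathbf e_3^Tf_d\ge\alpha_2$.*

**Lemma 3.** *Conditions (G1)–(G4) imply $\mu>0$, $k_\alpha>\alpha_x$, $\gamma_4<\gamma_3$ and $\nu>0$.*

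We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold, and suppose that $k_\alpha>\alpha_x$ and $\nu>0$. By Lemma 3, this is the case under (G1)–(G6). Then there are constants $B,C_J,\lambda>0$, independent of the solution, such that every solution satisfies*

$$
\|e(t)\|\le B+C_J\exp(-\lambda(t-t_0))\,\|e(t_0)\|,\qquad 0\le t_0\le t<t^*. \tag{15}
$$

*Thus $e$ is uniformly ultimately bounded on the interval of existence: if $\|e(t_0)\|\le\rho$, then $\|e(t)\|\le B+1$ whenever $t_0+\lambda^{-1}\ln(1+C_J\rho)\le t<t^*$.*

*Proof.* By construction, $\|e_{R_d}\|,\|e_{R_{dc}}\|\le1$ and $\|p\|,\|z\|\le\sqrt3$. We treat the three remaining components separately.

**Step 1.** By Lemma 2, the bracket in (12) has norm at most

$$
w_\alpha=g+\frac{\alpha_1}m+h_2+\sqrt3\,(1+\alpha_f+\alpha_x^2+\alpha_x).
$$

Therefore $e_\alpha^T\dot e_\alpha\le-(k_\alpha-\alpha_x)\|e_\alpha\|^2+w_\alpha\|e_\alpha\|$. Lemma 1 with $V=\|e_\alpha\|^2$ gives

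$$
\|e_\alpha(t)\|\le\exp(-(k_\alpha-\alpha_x)(t-t_0))\|e_\alpha(t_0)\|+B_\alpha,\qquad B_\alpha=\frac{w_\alpha}{k_\alpha-\alpha_x}. \tag{16}
$$

**Step 2.** By (A2), $0\le\Omega_d^TE_{dc}\Omega_d\le\frac12\|\Omega_d\|^2$. So (14) gives $\Omega_d^T\dot\Omega_d\le-\nu\|\Omega_d\|^2+\big(1+\frac1{\gamma_3\gamma_4}\big)\|\Omega_d\|$, and Lemma 1 gives

$$
\|\Omega_d(t)\|\le\exp(-\nu(t-t_0))\|\Omega_d(t_0)\|+B_d,\qquad B_d=\frac1\nu\Big(1+\frac1{\gamma_3\gamma_4}\Big). \tag{17}
$$

Since $\|e_{\Omega_{dc}}-\Omega_d\|\le1/\gamma_3$, the same estimate holds for $e_{\Omega_{dc}}$ with $B_d+2/\gamma_3$ in place of $B_d$.

**Step 3.** For $V=e_{\Omega_d}^TJe_{\Omega_d}$, equation (13) gives $\dot V\le-2(k_\Omega/J_{\max})V+2(k_R/\sqrt{J_{\min}})\sqrt V$. By Lemma 1,

$$
\|e_{\Omega_d}(t)\|\le\sqrt{\frac{J_{\max}}{J_{\min}}}\exp\Big(-\frac{k_\Omega}{J_{\max}}(t-t_0)\Big)\|e_{\Omega_d}(t_0)\|+B_\Omega,\qquad B_\Omega=\frac{k_RJ_{\max}}{k_\Omega J_{\min}}.
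$$

Adding the seven bounds proves (15), with

$$
B=B_\alpha+B_d+B_\Omega+\frac2{\gamma_3}+2+2\sqrt3,\qquad C_J=2+\sqrt{\frac{J_{\max}}{J_{\min}}},\qquad \lambda=\min\Big\{k_\alpha-\alpha_x,\ \nu,\ \frac{k_\Omega}{J_{\max}}\Big\}.\qquad\blacksquare
$$

**Remark 1.** This completes the proof of [1, Theorem 2]. Conditions (G5) and (G6) were not used, and neither was the region of attraction of [1, Theorem 1]. Like the original statement, Theorem 1 concerns $\tanh e_x$ rather than $e_x$, and it does not assert that the bound is small. The next subsection addresses both points.

### 4.4 Size of the Ultimate Bound

Write $u\preceq\beta$ if $\|u(t)\|\le\beta+C\exp(-ct)$ on $[0,t^*)$. Here $C,c>0$ may depend only on the parameters of the plant, the controller and (2), and on an upper bound for $\|e(0)\|+\|e_x(0)\|$. In Lemma 1, if $w\preceq\bar w$ and $V(0)$ is bounded in terms of these data, then $\sqrt V\preceq\bar w/\lambda$.

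The letter $K$ denotes constants that depend only on $m,g,\epsilon_0,k_\alpha,\alpha_x,\alpha_f$ and the $h_i$. Put

$$
\bar\gamma=\gamma_1+\gamma_2+\gamma_{21},\qquad \eta=\bar\gamma+\Big(\gamma_3+\frac{\gamma_4}{\gamma_3^2}\Big)\frac{\bar\gamma}{\gamma_{21}}.
$$

By (1) and (5),

$$
\ddot e_x=-2p+k_\alpha z+d,\qquad d=\frac{f_d-fR\mathbf e_3}{m}-(\ddot x_d-g_1). \tag{18}
$$

The next three lemmas are also proved in Appendix B.

**Lemma 4.** *We have $\ddot x_d-g_1\preceq h_3\bar\gamma$ and $\dot g_1\preceq2h_3\bar\gamma/\gamma_{21}$. If $\gamma_1=\gamma_2=\gamma_{21}=\gamma$, then*

$$
\|\ddot x_d-g_1\|\le3h_3\gamma+(h_2+h_1/\gamma)(1+t/\gamma)^2\exp(-t/\gamma). \tag{19}
$$

**Lemma 5.** *We have $\|d\|\le\|\ddot x_d-g_1\|+\frac{2\alpha_1}{m}\big(\|e_{R_d}\|+\|e_{R_{dc}}\|\big)$.*

**Lemma 6** (cf. [3])**.** *There are $C_1,c>0$, depending only on $J,k_R,k_\Omega$, such that $\|(e_{R_d},e_{\Omega_d})(t)\|\le C_1\exp(-ct)\,\|(e_{R_d},e_{\Omega_d})(0)\|$ on $[0,t^*)$.*

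**Theorem 2.** *Let Assumption 1 hold, and suppose that $\mu>0$, $\alpha_2>0$ and $\gamma_4\le\gamma_3\le1$. There is a constant $K$, independent of the five filter constants, such that every solution satisfies $e\preceq K\eta$ on its interval of existence. If $K\eta\le1$, then also $e_x\preceq K\eta$.*

*Proof.* The hypotheses give $k_\alpha>\alpha_x$ and $\nu\ge1/(2\gamma_4)$. Thus (16) and (17) apply, with $B_d\le4/\gamma_3$.

**Step 1: the commanded attitude.** The matrix (8) is a smooth function of $f_d$ and the horizontal vector $x_{B_d}$ wherever $\mathbf e_3^Tf_d>0$. By Lemma 2, its arguments stay in a fixed compact subset of that region. Hence $\|\Omega_c\|\le K(\|\dot f_d\|+h_5)$. Since $\dot f_d=m(-\dot g_1+2S\dot e_x-k_\alpha\dot z)$, equation (11) gives

$$
\|\Omega_c\|\le K(1+\|e_\alpha\|+\|\dot g_1\|). \tag{20}
$$

By (16) and Lemma 4, $\Omega_c\preceq K\bar\gamma/\gamma_{21}$.

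**Step 2: the attitude filter.** Write $\Psi=\Psi(R_d,R_c)$. Equations (9), (A1) and (A2) give

$$
\Big\|\dot e_{\Omega_{dc}}+\frac{e_{\Omega_{dc}}}{\gamma_4}\Big\|\le1+\frac{2\|\Omega_d\|+\|\Omega_c\|}{2\gamma_3}, \tag{21}
$$

$$
\dot\Psi=e_{R_{dc}}^T\Big(e_{\Omega_{dc}}-\frac{e_{R_{dc}}}{\gamma_3}-R_d^TR_c\Omega_c\Big)\le-\frac{\Psi}{2\gamma_3}+\big(\|e_{\Omega_{dc}}\|+\|\Omega_c\|\big)\sqrt\Psi. \tag{22}
$$

Apply Lemma 1 first to $\|e_{\Omega_{dc}}\|^2$, using $\Omega_d\preceq4/\gamma_3$, and then to $\Psi$. This gives

$$
e_{\Omega_{dc}}\preceq K\frac{\gamma_4}{\gamma_3^2}\frac{\bar\gamma}{\gamma_{21}}\le K\eta,\qquad \|e_{R_{dc}}\|\le\sqrt\Psi\preceq K\eta .
$$

Lemma 6 gives $(e_{R_d},e_{\Omega_d})\preceq0$. Lemmas 4 and 5 now give $d\preceq\delta$, where $\delta=K_1\eta$ and $K_1$ is a constant of the same kind as $K$.

**Step 3: the position loop.** Let

$$
U=\|e_\alpha\|^2+\|z\|^2+2\sum_i\ln\cosh e_{x_i},\qquad N=\|e_\alpha\|^2+\|p\|^2+\|z\|^2 .
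$$

Up to a constant factor, $U$ is the translational Lyapunov function of [1], and we estimate its derivative in the same way. By (11), (12) and (18),

$$
\tfrac12\dot U=-k_\alpha\|e_\alpha\|^2-\alpha_x\|p\|^2-\alpha_f\|z\|^2+\alpha_xe_\alpha^TS(e_\alpha-\alpha_xp-z)-\alpha_fe_\alpha^Tz+e_\alpha^Td .
$$

Using $ab\le(a^2+b^2)/2$ on the cross terms in $p$ and $z$, we obtain $\frac12\dot U\le-\mu N+\sqrt N\|d\|$. Also,

$$
\exp(-U)=\exp(-\|e_\alpha\|^2-\|z\|^2)\prod_i(1-p_i^2)\ge1-N .
$$

Consequently

$$
\dot U\le-\mu N+\frac{\|d\|^2}\mu\le-\mu\big(1-\exp(-U)\big)+\frac{\|d\|^2}\mu. \tag{23}
$$

Rescaling a Lyapunov function is a standard device [10], and here it makes (23) linear. The function $Y=\exp(U)-1$ satisfies

$$
Y\ge\|e_\alpha\|^2+\|z\|^2+\|e_x\|^2,\qquad \dot Y\le-\mu Y+(1+Y)\frac{\|d\|^2}{\mu}.
$$

Suppose first that $\delta\le\mu/2$. Then

$$
\dot Y\le-\frac{3\mu}4Y+\frac{\delta^2}\mu+C\exp(-ct)(1+Y).
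$$

Grönwall's inequality gives $1+Y\le\exp(C/c)\,(Y(0)+7/3)$, so the last term decays exponentially. Integrating once more gives $Y\preceq4\delta^2/(3\mu^2)$. As $\|p\|\le\|e_x\|$, each of $e_x,e_\alpha,p,z$ is $\preceq2\delta/\mu$.

If instead $\delta>\mu/2$, then (16) gives $(e_\alpha,p,z)\preceq B_\alpha+2\sqrt3\le2(B_\alpha+2\sqrt3)\delta/\mu$.

In both cases $e\preceq K\eta$. Enlarge $K$ so that $K\ge2K_1/\mu$. Then $K\eta\le1$ forces the first case, which gives the claim about $e_x$. $\blacksquare$

**Remark 2.** Conditions (G1), (G2) and (G4) give $\mu>0$. The condition $\alpha_2>0$ is the thrust condition of [1, Lemma 1], with the projection tolerance included. For $\gamma_1=\gamma_2=\gamma_{21}=\gamma$ and $\gamma_4=\gamma_3^3$ we have $\eta=3\gamma+6\gamma_3$. The ultimate bound can therefore be made arbitrarily small while all controller gains stay fixed.

### 4.5 Existence of Solutions

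The restriction to $[0,t^*)$ is necessary, because $z$ can reach the boundary of $(-1,1)^3$ in finite time.

**Example 1.** Take $g=9.81$, $k_\alpha=1$, $\alpha_x=0.1$, $\alpha_f=0.2$, $h_2=5$, $\epsilon_0=0.1$ and $\gamma_4=\gamma_3^2$. Then $\alpha_2>0$, and (G2) and (G4) hold. Since $L_1$ does not depend on $m$, (G1) holds for large $m$. Then (G3) holds for small $\gamma_3$, and (G5) and (G6) hold for small $c_1$ and large $k_R$. Let

$$
x_d(t)=5\omega^{-2}(\omega t-\sin\omega t)\,\mathbf e_3,\qquad x_{B_d}=[1,0,0]^T,
$$

and start from $e(0)=0$. By uniqueness, the motion is vertical, with $R=R_d=R_c=I$ and $fR\mathbf e_3=f_d$.

Suppose that $t^*>\pi/\omega$. By (18), $\mathbf e_3^T\ddot e_x\le3+\|g_1\|-5\sin\omega t$, so

$$
\mathbf e_3^T\dot e_x(\pi/\omega)\le-\frac{10-3\pi}{\omega}+\int_0^{\pi/\omega}\|g_1\|\,dt .
$$

On the other hand, (11) and (16) give $\|\dot e_x\|\le B_\alpha+\sqrt3(1+\alpha_x)$, a bound independent of $\omega$ and $\gamma_{21}$. By Lemma 2, $\|\dot g_1\|\le(\|g_{v_d}\|+\bar h)/\gamma_{21}$, so the integral tends to zero as $\gamma_{21}\to\infty$. Choosing $\omega$ small and then $\gamma_{21}$ large gives a contradiction. For these choices, $t^*\le\pi/\omega$ although (G1)–(G6) hold.

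Fast filters exclude this behavior when the initial errors are small. As in [11], we bound the position error crudely during an initial transient and use decay afterwards.

**Proposition 1.** *Let Assumption 1 hold, with $\mu>0$ and $\alpha_2>0$. There are $\rho,\gamma_0>0$ with the following property. Fix $\gamma_1=\gamma_2=\gamma_{21}=\gamma\le\gamma_0$, and let $\gamma_4=\gamma_3^3$. If $\gamma_3$ is sufficiently small, depending on $\gamma$, then every solution with $\|e(0)\|\le\rho$ has $t^*=\infty$.*

*Proof.* Choose $\rho$ with $(C_1+2)\rho\le\min\{1/2,\ m\mu/(8\alpha_1)\}$. Since $-\ln(1-y)\le2y$ for $0\le y\le1/2$, we have $U(0)\le2\rho^2\le1/2$. By Lemmas 2 and 5, $\|d\|\le d_0=h_2+\bar h+4\alpha_1/m$ at all times. Put $\tau=\mu/(4d_0^2)$. By (19), we can choose $\gamma_0$ so that $\|\ddot x_d-g_1\|\le\mu/4$ for all $t\ge\tau$ and $\gamma\le\gamma_0$.

Fix such a $\gamma$, and let $\gamma_3\le1$. By (16), (20) and Lemma 4, $\Omega_c$ is bounded independently of $\gamma_3$. By (17), $\|\Omega_d\|\le5/\gamma_3$. Lemma 1, applied with (21) and (22), gives

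$$
\|e_{\Omega_{dc}}\|\le\rho+O(\gamma_3),\qquad \|e_{R_{dc}}\|\le\sqrt2\rho+O(\gamma_3),
$$

uniformly on $[0,t^*)$ and over the solutions considered. For small $\gamma_3$, Lemma 6 then gives $\|e_{R_d}\|+\|e_{R_{dc}}\|\le(C_1+2)\rho\le1/2$. By Lemma 5, $\|d\|\le\mu/2$ for $t\ge\tau$.

Now (23) gives $U\le3/4$ up to time $\tau$. Afterwards it gives $\dot U<0$ whenever $U=3/4$. Hence $U\le3/4$ throughout, and $e_f$ is bounded.

Both relative rotation angles stay away from $\pi$, and $\|f_d\times x_{B_d}\|\ge\alpha_2$ because $x_{B_d}$ is horizontal. The remaining states are bounded on bounded time intervals. If $t^*$ were finite, the solution would thus stay in a compact subset of the domain, which contradicts maximality. $\blacksquare$

## 5 Conclusion

The UUB theorem of [1], read on the interval of existence, follows from three damped first-order equations with bounded forcing. With the translational gain conditions and a positive lower bound on the vertical commanded force, the same comparison lemma shows that fast filters give an arbitrarily small ultimate bound. Existence for all time needs further hypotheses, which Proposition 1 supplies for small initial errors.

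Describing the full set of initial conditions whose solutions exist for all time is left for future work.

## Appendix A Preliminaries on Attitude Errors

Let $Q=R_1^TR_2$ have rotation angle $\theta<\pi$. The error quantities of [1, 3], with arguments $(R_2,R_1)$, are

$$
\Psi=2-\sqrt{1+\operatorname{tr}Q},\qquad e_R=\frac{(Q-Q^T)^\vee}{2\sqrt{1+\operatorname{tr}Q}},\qquad E=\frac{(\operatorname{tr}Q)I-Q^T+2e_Re_R^T}{2\sqrt{1+\operatorname{tr}Q}}.
$$

Let $(q_0,q)$ be the unit quaternion of $Q$ with $q_0=\cos(\theta/2)>0$. Then $Q=(2q_0^2-1)I+2qq^T+2q_0\hat q$ and $1+\operatorname{tr}Q=4q_0^2$. Substitution gives

$$
\Psi=2(1-q_0),\qquad e_R=q,\qquad E=\tfrac12(q_0I+\hat q).
$$

If $\dot R_i=R_i\hat\Omega_i$, then $\dot Q=Q\hat w$ with $w=\Omega_2-Q^T\Omega_1$. The quaternion kinematics $\dot q_0=-\frac12q^Tw$ and $\dot q=\frac12(q_0w+q\times w)$ become

$$
\dot\Psi=e_R^Tw,\qquad \dot e_R=Ew. \tag{A1}
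$$

From $q_0^2+\|q\|^2=1$ and $\|Q-I\|=2\sin(\theta/2)$ we obtain, for all $y\in\mathbb R^3$,

$$
\begin{gathered}
\|e_R\|<1,\qquad \|e_R\|^2\le\Psi\le2\|e_R\|^2,\qquad \|R_2-R_1\|=2\|e_R\|,\\
\|E\|\le\tfrac12,\qquad 0\le y^TEy\le\tfrac12\|y\|^2 .
\end{gathered} \tag{A2}
$$

## Appendix B Proofs of the Lemmas

### B.1 Lemma 1

This is the usual comparison argument. For $\varepsilon>0$, the function $y=\sqrt{V+\varepsilon^2}$ satisfies $\dot y\le-\lambda y+\lambda\varepsilon+w$. Integrate, and let $\varepsilon\to0$. $\blacksquare$

### B.2 Lemma 2

By (7), $g_1^T\dot g_1=g_1^T\phi-F^+(g_1^T\phi)^+$, which is nonpositive whenever $F\ge1$. Since $g_1(0)=0$, it follows that $F\le1$, that is, $\|g_1\|\le\bar h$. The projection therefore removes a fraction in $[0,1]$ of the component of $\phi$ along $g_1$, so $\|\dot g_1\|\le\|\phi\|$. The other bounds follow from (5) and $|p_i|,|z_i|<1$. $\blacksquare$

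### B.3 Lemma 3

By (G1),

$$
k_\alpha-\frac{\alpha_x(\alpha_x+3)+\alpha_f}{2}>\frac12-\alpha_x+\alpha_x^2\ge\frac14 .
$$

Hence $k_\alpha>\alpha_x$. Together with (G2) and (G4), this gives $\mu>0$.

Condition (G1) also gives $mk_\alpha>1$ and $\gamma_4L_1^2<8mk_\alpha\gamma_3^2$. Since $\alpha_1\ge mg$, condition (G3) gives $\gamma_3<1/(4m^2g^2)$. Using $L_1\ge2k_\alpha/g$, we obtain

$$
\frac{\gamma_4}{\gamma_3}<\frac{2k_\alpha}{mg^2L_1^2}<\frac{2k_\alpha^2}{g^2L_1^2}\le\frac12 .
$$

Thus $\nu>0$ for both signs of $\sigma$. For $\sigma=-1$, the inequality $\nu>0$ holds without any condition. $\blacksquare$

### B.4 Lemma 4

Let $u_0=0$, $u_1=\ddot x_d-\dot g_{x_d}$, $u_2=\ddot x_d-g_{v_d}$ and $u_3=\ddot x_d-g_1$, and put $(\tau_1,\tau_2,\tau_3)=(\gamma_1,\gamma_2,\gamma_{21})$. By (6) and (7),

$$
\dot u_i=-\frac{u_i-u_{i-1}}{\tau_i}+\dddot x_d,
$$

with an additional term $\kappa g_1$ when $i=3$. If $\kappa>0$, then $\|g_1\|>h_2$, so $u_3^Tg_1\le h_2\|g_1\|-\|g_1\|^2\le0$.

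Lemma 1 therefore applies to $V=\|u_i\|^2$ with $\lambda=1/\tau_i$ and $w=\|u_{i-1}\|/\tau_i+h_3$. The initial values have norm at most $h_2+h_1/\gamma_1$. Three successive applications give $u_i\preceq h_3(\tau_1+\dots+\tau_i)$. When all $\tau_i=\gamma$, evaluating the integrals gives (19). Finally, $\|\dot g_1\|\le\|\phi\|=\|u_3-u_2\|/\gamma_{21}$. $\blacksquare$

### B.5 Lemma 5

Let $\vartheta\in[0,\pi]$ be the angle between $n=R_c\mathbf e_3$ and $n'=R\mathbf e_3$. Then $f_d-fR\mathbf e_3=\|f_d\|\,(n-\cos(\vartheta/2)\,n')$. The function $\|n-\xi n'\|^2=(\xi-\cos\vartheta)^2+\sin^2\vartheta$ increases for $\xi\ge\cos\vartheta$, and $\cos\vartheta\le\cos(\vartheta/2)\le1$. Hence

$$
\|f_d-fR\mathbf e_3\|\le\alpha_1\|n-n'\|\le\alpha_1\big(\|R_c-R_d\|+\|R_d-R\|\big).
$$

Now apply (A2) and (18). $\blacksquare$

### B.6 Lemma 6

We use the cross-term construction of [3]. Write $q=e_{R_d}$ and $w=e_{\Omega_d}$, and let

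$$
V=\tfrac12w^TJw+k_R\Psi(R,R_d)+\varepsilon q^TJw .
$$

By (13), (A1) and (A2),

$$
\dot V\le-\Big(k_\Omega-\frac{\varepsilon J_{\max}}2\Big)\|w\|^2-\varepsilon k_R\|q\|^2+\varepsilon k_\Omega\|q\|\|w\| .
$$

For small $\varepsilon>0$, the right side is a negative definite quadratic form in $(\|q\|,\|w\|)$. By (A2), $V$ then also lies between two positive multiples of $\|q\|^2+\|w\|^2$. Thus $\dot V\le-2cV$ for some $c>0$, and the claim follows. $\blacksquare$
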